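# A Sharp Network-Independent Bound on the Noise of Asynchronous Gradient Tracking on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking circulates every sampling error through the network. We ask how much of this noise the trackers can hold at one time. Existing estimates on directed graphs grow with the mixing time or with the imbalance of the Perron vector, and both can be exponential in the number of agents. We prove that, when activations and delays are independent and identically distributed over time, the total noise variance of the robust sum-push trackers never exceeds the total variance of the agents' samples. The graph, the activation rates and the joint law of the delays are arbitrary, and the constant is sharp. The proof is a maximum principle for two units of mass that share a schedule. As an application, asynchronous stochastic gradient tracking with damped consensus attains the centralized non-convex rate up to an explicit factor that involves only local quantities. Three-agent examples show that the noise bound fails for periodic schedules and for random routing.

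## I. Introduction

A group of $m\ge2$ agents seeks to solve

$$\min_{x\in\mathbb R^n}F(x)\triangleq\sum_{i=1}^m f_i(x),\tag{1}$$

where only agent $i$ can query $f_i$, through a stochastic gradient of variance at most $\sigma_i^2$. The agents are the vertices of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without loops. An edge $(j,i)$ allows $j$ to send messages to $i$. The in- and out-neighbors of $i$ are denoted by $\mathcal N_i^{in}$ and $\mathcal N_i^{out}$. Our convergence rate uses the following conditions, while our noise bound needs only differentiability.

**Assumption I.1.**
1. Each $\nabla f_i$ is Lipschitz, $\nabla F$ is $L$-Lipschitz, and $F(0)-\inf F\le F_0$, where $L,F_0>0$.
2. $\mathcal G$ is strongly connected.

Kungurtsev, Morafah, Javidi and Scutari [1] solve (1) by an asynchronous method in which agent $i$ descends along a gradient tracker $z_i^k$. They compare it with the tracker $\bar z_i^k$ that exact gradients would produce. Their analysis uses the estimate $\mathbb E\|z_i^k-\bar z_i^k\|^2\le m\sigma^2$ for the active agent, which is stated without proof [1, Eq. (3)].

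Conservation of mass gives such a bound for the *sum* of all trackers and of the mass in transit. It does not control the individual trackers. An agent inserts a sample and withdraws it at its next activation, so every error leaves a positive and a negative copy in the network. The two copies cancel only when they mix, and new errors keep arriving in the meantime. This suggests our question: *how much noise can accumulate in the trackers, and which features of the network determine the amount?*

**Previous Works.** The method of [1] is a stochastic version of that of [2], which uses running sums [3] and is analyzed through virtual nodes [4]. R-FAST [5] extends it to pairs of spanning trees and proves an $O(K^{-1/2})$ non-convex rate, with constants built from worst-case mixing estimates. Random computation and communication on digraphs are studied in [6] through contraction factors in Perron-weighted norms.

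More is known about synchronous methods. For doubly stochastic weights, [7] and [8] determine how the spectrum affects the propagation of noise. In that setting, with positive self-weights, the usual Euclidean energy inequality also bounds the tracker noise without any spectral gap. For a column-stochastic matrix with Perron vector $\pi$, that argument needs a weighted norm and loses the factor $\max_i\pi_i/\min_i\pi_i$.

Linear speedup of synchronous Push-Pull on a fixed digraph is proved in [9], [10]. It can fail on periodic networks [11]. The analyses in [9] and [11] control the tracker noise through mixing constants. For asynchronous gradient-push, a network-independent leading term is known for strongly convex problems [12].

With one active agent and no delays, the motion of the mass is a potlatch process [13], whose dual is the asynchronous DeGroot dynamics [14]. We borrow from this literature the idea of computing second moments through two coupled walks. In the application we use a corrected iterate, as is done for periodic networks in [11], and a separate consensus stepsize, as in [15].

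**Contributions.** Let $a_i$ be the fraction of its mass that agent $i$ keeps when it pushes.

1. For every digraph, every schedule that is i.i.d. over time, and every $k$, we prove
$$\sum_{i=1}^m\frac1{a_i}\,\mathbb E\|z_i^k-\bar z_i^k\|^2\le\sum_{i=1}^m\sigma_i^2.\tag{2}$$
Thus the quantity that [1] asserts as a bound for one agent bounds all agents together. To our knowledge (2) is new even for synchronous updates without delays.
2. We deduce a non-convex rate whose leading constant involves no mixing time and no Perron vector. With uniform activations, equal variances and constant link delays of any length, it is within a factor $(\min_i a_i)^{-1/2}$ of the constant for centralized SGD.
3. We show that (2) is sharp. We also show that under the deterministic schedules allowed in [1], the noise can be exponential in the activation window. Hence [1, Eq. (3)] does not hold in that generality.

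## II. Algorithm

Algorithm 1 is the method of [1] with consensus matrix $(1-\eta)I+\eta W$, where $0<\eta\le1$. We allow several agents to act at once. At iteration $k$, the active set is $S^k$, and $d_{ij}^k\in\{0,1,\dots,\infty\}$ is the delay on the edge $(j,i)$. The value $\infty$ means that no message is received. The counter $\rho_{ij}$ records all mass that $j$ has pushed toward $i$, and $\tilde\rho_{ij}$ records the part that $i$ has read.

**Algorithm 1 (asynchronous stochastic gradient tracking).** All variables start at zero, and $\tau_{ij}^{-1}=0$. At iteration $k\ge0$, each $i\in S^k$ sets $\tau_{ij}^k=\max\{\tau_{ij}^{k-1},k-d_{ij}^k\}$ for $j\in\mathcal N_i^{in}$ and performs the following steps.

- **(S1) Descent.** $v_i^{k+1}=x_i^k-\gamma z_i^k$.
- **(S2) Consensus.** $x_i^{k+1}=v_i^{k+1}+\eta\sum_{j\in\mathcal N_i^{in}}w_{ij}\big(v_j^{\tau_{ij}^k}-v_i^{k+1}\big)$.
- **(S3) Tracking.** Draw $g_i^{k+1}=\tilde\nabla f_i(x_i^{k+1},\zeta_i^k)$ and set
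$$\begin{aligned}
y_i^k&=z_i^k+\sum_{j\in\mathcal N_i^{in}}\big(\rho_{ij}^{\tau_{ij}^k}-\tilde\rho_{ij}^k\big)+g_i^{k+1}-g_i^k,\qquad z_i^{k+1}=a_{ii}y_i^k,\\
\rho_{ji}^{k+1}&=\rho_{ji}^k+a_{ji}y_i^k\quad(j\in\mathcal N_i^{out}),\qquad
\tilde\rho_{ij}^{k+1}=\rho_{ij}^{\tau_{ij}^k}\quad(j\in\mathcal N_i^{in}).
\end{aligned}$$

Inactive agents keep their variables, and we put $y_i^k=0$ for them. In [1], $z_i^0=g_i^0$ is an initial sample. That sample cancels in the first execution of (S3), so we omit it.

**Assumption II.1.**
1. $A=(a_{ij})$ is column-stochastic, $W=(w_{ij})$ is row-stochastic, and $a_i\triangleq a_{ii}>0$. For $i\ne j$, both $a_{ij}$ and $w_{ij}$ are positive if $(j,i)\in\mathcal E$ and zero otherwise.
2. The pairs $\omega^k=(S^k,d^k)$ are i.i.d., and $p_i\triangleq\mathbb P(i\in S^k)>0$ for all $i$.
3. The seeds $\zeta_i^k$ are independent of each other and of the schedule. For every $x$, the vector $\tilde\nabla f_i(x,\zeta_i^k)$ has mean $\nabla f_i(x)$ and variance at most $\sigma_i^2$, where $\sigma_i>0$.

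Within one iteration, activations and delays may have any joint law. The model includes synchronous updates, independent Poisson clocks, constant delays and correlated link failures.

## III. Convergence

We first describe the motion of the mass. We then prove the noise bound and derive the convergence rate from it.

### A. Preliminaries

Let $\mathcal F^k$ be the history before iteration $k$. For $i\in S^k$, let $\epsilon_i^k=g_i^{k+1}-\nabla f_i(x_i^{k+1})$. Step (S3) is linear in the samples. We write $\tilde y,\tilde z$ for its output when each sample is replaced by its error, so that $\tilde z=z-\bar z$.

Suppose for now that all delays lie in $\{0,\dots,D\}$. We place the mass in *cells*. There is one cell for each agent $i$, and there are *link cells* $(e,r)$ for $e=(j,i)\in\mathcal E$ and $0\le r<D$. By convention $(e,D)=i$. The cells $i$ and $(e,r)$ have *owner* $i$, and we denote the owner of $u$ by $h(u)$. The successor of a cell is given by $(e,r)^+=(e,r+1)$ and $i^+=i$.

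For an outcome $\omega=(S,d)$, the indicator that a cell is collected is

$$c(i)=\mathbb 1\{i\in S\},\qquad c(e,r)=\mathbb 1\{i\in S,\ d_{ij}\le r\}.$$

Let $\delta_u$ be the unit row vector at the cell $u$. Define

$$\alpha_i=a_i\delta_i+\sum_{j\in\mathcal N_i^{out}}a_{ji}\delta_{((i,j),0)},\qquad \xi_i=\delta_i-\alpha_i,\qquad c_i(\mu)=\sum_{u:\,h(u)=i}c(u)\mu(u).$$

Define the row-stochastic matrix $B$ by

$$\delta_uB=c(u)\,\alpha_{h(u)}+(1-c(u))\,\delta_{u^+}.$$

A superscript $k$ on $c$ or $B$ refers to $\omega^k$. We write $B^{s:t}=B^s\cdots B^{t-1}$, with $B^{t:t}=I$.

Let $\mu^k(e,r)$ be the mass pushed on $e$ at iteration $k-1-r$ if it is still unread, and zero otherwise. Let $\mu^k(i)$ be $z_i^k-g_i^k$ plus all unread mass pushed toward $i$ before iteration $k-D$. A message with delay $d$ delivers exactly the unread mass of age $r\ge d$. Therefore $\mu^0=0$, and (S3) becomes

$$y_i^k=c_i^k(\mu^k)+c^k(i)\,g_i^{k+1},\qquad \mu^{k+1}=\mu^kB^k-\sum_{j\in S^k}g_j^{k+1}\xi_j.\tag{3}$$

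The entries of $\mu^k$ lie in $\mathbb R^n$ and sum to zero. The noise part $\tilde\mu^k$ satisfies (3) with errors in place of samples.

Finally, put $q(u)=\mathbb E\,c(u)$. The mean time $\theta(u)$ until mass in $u$ is collected satisfies

$$\theta(u)=1+(1-q(u))\,\theta(u^+),\qquad \theta(i)=1/p_i.\tag{4}$$

The following standard fact is not needed for the noise bound.

**Lemma III.1.** *Let Assumption II.1 hold, with bounded delays and $\mathcal G$ strongly connected. There are $C>0$ and $\varrho<1$ such that $\mathbb E\|\mu B^{0:t}\|^2\le C\varrho^t\|\mu\|^2$ for every deterministic $\mu$ whose entries sum to zero.*

*Proof.* For each agent, choose an outcome of positive probability that activates it, and cycle through these outcomes. Mass in a link is eventually collected. An agent cell that contains positive mass retains some of it, and feeds all its outgoing links at each activation. By strong connectivity, some finite sequence of outcomes therefore gives a product with a positive column. This product strictly contracts zero-sum vectors in $\ell_1$, and every $B^k$ is nonexpansive in $\ell_1$. Independence of disjoint blocks of iterations gives the claim. ∎

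### B. Noise of the Tracker

By (3), an error of agent $j$ enters the network in the direction $\xi_j$. The next lemma bounds its total future effect.

**Lemma III.2.** *Let Assumption II.1 hold with bounded delays, and put $b_i=a_i/p_i$. For every agent $j$,*

$$p_j\sum_{t\ge0}\sum_i b_i\,\mathbb E\big[c_i^t(\xi_jB^{0:t})^2\big]\le1-a_j.\tag{5}$$

*Proof.* Each partial sum in (5) is continuous in the entries of $A$ and in the law of $\omega$, which is supported on a finite set. We may therefore assume that every outcome has positive probability. We may also replace $A$ by $\lambda A$ with $0<\lambda<1$, keeping the same notation for the modified entries. Each $\alpha_i$ now has total mass $\lambda$, so the expected mass of $\delta_uB^{0:t}$ decays geometrically. Hence

$$G(\mu,\mu')=\sum_{t\ge0}\sum_i b_i\,\mathbb E\big[c_i^t(\mu B^{0:t})\,c_i^t(\mu'B^{0:t})\big]$$

is a finite symmetric bilinear form on real cell vectors. Conditioning on the first outcome gives

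$$G=\mathbb E\,G_\omega,\qquad G_\omega(\mu,\mu')\triangleq G(\mu B,\mu'B)+\sum_i b_ic_i(\mu)c_i(\mu').\tag{6}$$

At $\mu=\mu'=\delta_i$, this says $G(\delta_i,\delta_i)-G(\alpha_i,\alpha_i)=b_i$. By symmetry,

$$G(\xi_i,\delta_i)+G(\xi_i,\alpha_i)=b_i.\tag{7}$$

For a link cell $u$, put $\xi_u=\delta_u-\delta_{u^+}$ and $\ell(u)=\theta(u)-\theta(u^+)$. For an agent, put $\ell(i)=1/p_i$. By (4), every link cell satisfies

$$\ell(u)=(1-q(u^+))\big(\theta(u^+)-\theta(u^{++})\big)+\big(q(u^+)-q(u)\big)\theta(u^+).\tag{8}$$

Since $q(u^+)>q(u)$, backward induction along the link gives $\ell(u)>0$. Define

$$M=\max_{u,u'}\frac{|G(\xi_u,\delta_{u'})|}{\ell(u)},$$

and call a pair $(u,u')$ *extremal* if it attains the maximum. We will prove $M\le1/2$ by moving an extremal pair to the diagonal. We may assume $M>0$.

*Step 1: two estimates.* For a cell $u$ with owner $i$, define the random quantity

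$$J(u,u')=G(\delta_u-\alpha_i,\delta_{u'}B)-b_ic_i(\delta_{u'}).$$

Let $\mathcal P$ be the set of link cells among $u,u^+,u^{++},\dots$. Then $\delta_u-\alpha_i=\xi_i+\sum_{s\in\mathcal P}\xi_s$ and $\theta(u)=\ell(i)+\sum_{s\in\mathcal P}\ell(s)$. If $c_i(\delta_{u'})=1$, then $\delta_{u'}B=\alpha_i$, and (7) turns the term $b_i$ into a change of sign:

$$J(u,u')=\sum_{s\in\mathcal P}G(\xi_s,\delta_{u'}B)+\begin{cases}-G(\xi_i,\delta_i),&c_i(\delta_{u'})=1,\\ G(\xi_i,\delta_{u'}B),&c_i(\delta_{u'})=0.\end{cases}$$

The vector $\delta_{u'}B$ is nonnegative and has mass at most one. Consequently

$$|J(u,u')|\le M\theta(u).\tag{9}$$

Equality in (9) implies that some pair $(i,\cdot)$ is extremal. Equality at an outcome with $c_i(\delta_{u'})=1$ implies that $(i,i)$ is extremal.

Next define $H(u,u')=G(\delta_u,\delta_{u'}B)-G_\omega(\delta_u,\delta_{u'})$. It equals $J(u,u')$ when $c(u)=1$, and $G(\delta_u-\delta_{u^+},\delta_{u'}B)$ otherwise. By (9) and (4),

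$$\mathbb E|H(u,u')|\le M\big[q(u)\theta(u)+(1-q(u))(\theta(u)-\theta(u^+))\big]=M.\tag{10}$$

Equality in (10) forces equality in (9) at every outcome with $c(u)=1$.

*Step 2: some extremal pair begins with an agent.* Suppose $(u,u')$ is extremal and $u$ is a link cell. Since $c(u)\le c(u^+)$,

$$G_\omega(\xi_u,\delta_{u'})=\begin{cases}0,&c(u)=1,\\ J(u^+,u'),&c(u)=0,\ c(u^+)=1,\\ G(\delta_{u^+}-\delta_{u^{++}},\delta_{u'}B),&c(u^+)=0.\end{cases}$$

The three cases are bounded in modulus by $0$, $M\theta(u^+)$ and $M(\theta(u^+)-\theta(u^{++}))$. By (8), the mean of these bounds is exactly $M\ell(u)$. Extremality therefore forces equality in (9) in the middle case, which has positive probability. Hence some pair that begins with an agent is extremal. Fix such a pair $(i,u')$.

*Step 3: the owner of $u'$ is $i$.* Otherwise the last sum in (6) vanishes at $(\delta_i,\delta_{u'})$. Using $\delta_iB=\alpha_i+(1-c(i))\xi_i$, we obtain

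$$G_\omega(\xi_i,\delta_{u'})=(1-c(i))\,G(\xi_i,\delta_{u'}B)+\sum_s\alpha_i(s)H(s,u').$$

Taking expectations and applying (10) gives

$$|G(\xi_i,\delta_{u'})|\le(1-p_i)M/p_i+\lambda M<M/p_i.$$

This contradicts extremality.

*Step 4: the pair $(i,i)$ is extremal.* Since $\mathbb E[\delta_iB]=\delta_i-p_i\xi_i$, the symmetry of $G$ and (6) give

$$\mathbb E\,H(u',i)=-p_iG(\xi_i,\delta_{u'}).$$

The right side has modulus $M$, so (10) is an equality for $(u',i)$. Thus (9) is an equality for $J(u',i)$ whenever $c(u')=1$. Agent $i$ is active at such an outcome, so $c_i(\delta_i)=1$. By Step 1, $(i,i)$ is extremal.

*Step 5: conclusion.* Multiply (7) by $p_i$ and separate the self-weight:

$$(1+a_i)\,p_iG(\xi_i,\delta_i)=a_i-p_iG(\xi_i,\alpha_i-a_i\delta_i).$$

The vector $\alpha_i-a_i\delta_i$ is nonnegative and has mass at most $1-a_i$. Therefore $(1+a_i)M\le a_i+(1-a_i)M$, which gives $M\le1/2$. For any agent $j$, (7) now yields

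$$p_jG(\xi_j,\xi_j)=2p_jG(\xi_j,\delta_j)-a_j\le2M-a_j\le1-a_j.$$

This is (5). ∎

**Theorem III.1.** *Let Assumption II.1 hold, on any digraph and with possibly unbounded or infinite delays. For all stepsizes and all $k\ge0$,*

$$\sum_i a_i\,\mathbb E\big[\|\tilde y_i^k\|^2\,\big|\,i\in S^k\big]\le\sum_i\sigma_i^2,\qquad \sum_i\frac1{a_i}\,\mathbb E\|z_i^k-\bar z_i^k\|^2\le\sum_i\sigma_i^2.$$

*Proof.* Replacing every delay $d$ by $\min\{d,k\}$ changes nothing through iteration $k$. So we may assume that the delays are bounded. Unrolling (3) gives

$$\tilde y_i^k=c^k(i)\,\epsilon_i^k-\sum_{t<k}\sum_{j\in S^t}c_i^k(\xi_jB^{t+1:k})\,\epsilon_j^t.$$

Conditionally on the whole schedule, the coefficients are fixed and the errors are orthogonal, with second moments at most $\sigma_j^2$. The event $\{j\in S^t\}$ is independent of later outcomes. Hence

$$\mathbb E\|\tilde y_i^k\|^2\le p_iY_i,\qquad Y_i\triangleq\sigma_i^2+\frac1{p_i}\sum_jp_j\sigma_j^2\sum_{t\ge0}\mathbb E\big[c_i^t(\xi_jB^{0:t})^2\big].\tag{11}$$

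Lemma III.2 gives

$$\sum_i a_i(Y_i-\sigma_i^2)\le\sum_j(1-a_j)\sigma_j^2.\tag{12}$$

Thus $\sum_i a_iY_i\le\sum_i\sigma_i^2$, which proves the first inequality. Since $S^k$ is independent of $\mathcal F^k$,

$$\mathbb E\|\tilde z_i^{k+1}\|^2=(1-p_i)\,\mathbb E\|\tilde z_i^k\|^2+a_i^2\,\mathbb E\|\tilde y_i^k\|^2.\tag{13}$$

Induction gives $\mathbb E\|\tilde z_i^k\|^2\le a_i^2Y_i$, and the second inequality follows. ∎

In the synchronous case without delays, $y^k$ is the usual Push-Pull tracker. Lemma III.2 then becomes a statement about Markov chains that requires neither reversibility nor irreducibility.

**Corollary III.1.** *For every finite row-stochastic matrix $P$ and every state $j$,*

$$\sum_{t\ge0}\sum_iP_{ii}\,\big[(P^{t+1})_{ji}-(P^t)_{ji}\big]^2\le1-P_{jj}.$$

*Proof.* Apply Lemma III.2 with $A=P^T$, $S^k=\mathcal V$ and $D=0$, so that $B=P$. Zero diagonal entries are covered by continuity of the partial sums. ∎

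### C. Convergence Theory

We now take one active agent per iteration, $S^k=\{i^k\}$, and bounded delays, as in [1]. Let $D_0$ be the largest difference between two possible delays on the same link when its receiver is active. Constant link delays have $D_0=0$, whatever their lengths. Put

$$\kappa=D_0\max_ip_i,\qquad \bar a=\max_i\sum_{j\ne i}a_{ij},$$

$$V=\Big(1+\sqrt{\bar a}\,\big(\kappa^2+\kappa^{3/2}\big)\Big)^2\left(\sum_i\frac{\sigma_i^2}{p_i}+\frac{\sum_i(1-a_i)\sigma_i^2}{\min_i a_ip_i}\right).\tag{14}$$

Two network vectors enter the stepsize. Write $\mu\theta=\sum_u\mu(u)\theta(u)$. Let $\pi>0$ solve $A\pi=\pi$ with $\sum_i(\alpha_i\theta)\pi_i=1$. Let $Q=\operatorname{diag}(p)(W-I)$, and let $\psi$ be the probability vector with $\psi^TQ=0$.

The following lemma bounds the noise that ultimately drives the iterates.

**Lemma III.3.** *In this setting, the vector*

$$N^k=\frac{\epsilon_{i^k}^k}{p_{i^k}}+\sum_u\tilde\mu^k(u)\big(c^k(u)-q(u)\big)\theta(u^+)$$

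*satisfies $\mathbb E[N^k\mid\mathcal F^k]=0$ and $\mathbb E\|N^k\|^2\le V$.*

*Proof.* By (3), $N^k$ is obtained by subtracting the conditional mean from

$$\frac{\tilde y_{i^k}^k}{p_{i^k}}+\sum_u\tilde\mu^k(u)\,c^k(u)\Big(\theta(u^+)-\frac1{p_{h(u)}}\Big).\tag{15}$$

It suffices to bound the second moment of (15). By (11), the first term has second moment at most $V_0\triangleq\sum_iY_i/p_i$. By (12) and $Y_i\ge\sigma_i^2$, the number $V_0$ is at most the last factor of (14).

Consider a link $e=(j,i)$ with smallest delay $d^-$ and largest delay $d^+$. We have $c(e,r)=0$ for $r<d^-$ and $\theta(e,r)=1/p_i$ for $r\ge d^+$. Also $1/p_i\le\theta(u)\le1+\theta(u^+)$ along the link. Hence only the cells with $d^-\le r<d^+$ contribute to the sum in (15), and their coefficients lie in $[0,D_0]$. When $i^k=i$, that sum has norm at most $D_0\sum_{j\in\mathcal N_i^{in}}a_{ij}Z_{ij}$, where

$$Z_{ij}=\sum_{d^-\le r<d^+}\|\tilde y_j^{k-1-r}\|$$

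and terms with negative times are zero.

Split each $\|\tilde y_j^t\|$ into its conditional mean and a martingale difference. It vanishes unless $i^t=j$, so $\mathbb E[\|\tilde y_j^t\|\mid\mathcal F^t]^2\le p_j\mathbb E[\|\tilde y_j^t\|^2\mid\mathcal F^t]$. With (11), this gives

$$(\mathbb EZ_{ij}^2)^{1/2}\le D_0p_j\sqrt{Y_j}+\sqrt{D_0p_jY_j}\le(\kappa+\sqrt\kappa)\sqrt{Y_j}.$$

The $Z_{ij}$ are independent of $i^k$. By Cauchy–Schwarz and column-stochasticity, the sum in (15) has second moment at most

$$D_0^2\,\bar a\sum_ip_i\sum_{j\in\mathcal N_i^{in}}a_{ij}\mathbb EZ_{ij}^2\le\bar a\,\kappa^2(\kappa+\sqrt\kappa)^2V_0.$$

Minkowski's inequality completes the proof. ∎

**Theorem III.2.** *Let Assumptions I.1 and II.1 hold, with one active agent per iteration and bounded delays. For a horizon $K$, choose*

$$\eta=K^{-1/3},\qquad \gamma=\frac{\beta}{\sum_i\psi_ia_i\pi_i},\qquad \beta=\sqrt{\frac{2F_0}{LVK}}.$$

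*Then, for every agent $i$ and as $K\to\infty$,*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_i^k)\|^2\le\sqrt{\frac{2LF_0V}{K}}+O(K^{-7/12}).$$

*The constant in the remainder depends on the network, the schedule law and the problem.*

*Proof.* Throughout, $K$ is large and $C$ denotes constants independent of $K$. Note that $\gamma$ is a constant multiple of $K^{-1/2}=\eta^{3/2}$. For a random sequence $\phi$, write $\Delta\phi^k=\phi^{k+1}-\phi^k$ and $\|\phi\|_K^2=K^{-1}\sum_{k<K}\mathbb E\|\phi^k\|^2$. All such norms below are finite, because the gradients grow at most linearly.

*Step 1: one sequence drives all agents.* Put

$$\Lambda_i^k=\sum_{t<k}y_i^t,\qquad U^k=\sum_i(\alpha_i\theta)\Lambda_i^k-\mu^k\theta.$$

Summing (3) over time gives $((A-I)\Lambda^k)_i=\sum_{h(u)=i}\mu^k(u)$. The map $\Lambda\mapsto\big((A-I)\Lambda,\sum_i(\alpha_i\theta)\Lambda_i\big)$ is injective, since $\pi$ spans the kernel of $A-I$. Applying it to $\Lambda^k-\pi U^k$ shows that there is a fixed linear map $\mathcal L$ with

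$$\Lambda^k=\pi U^k+\mathcal L\mu^k.\tag{16}$$

Using (3), then (4) and $\sum_u\mu^k(u)=0$, we obtain

$$\begin{aligned}\Delta U^k&=\frac{g_{i^k}^{k+1}}{p_{i^k}}+\sum_u\mu^k(u)\big[\theta(u)-(1-c^k(u))\theta(u^+)\big]\\&=\frac{g_{i^k}^{k+1}}{p_{i^k}}+\sum_u\mu^k(u)\big(c^k(u)-q(u)\big)\theta(u^+).\end{aligned}$$

Define

$$\bar g^k=\sum_i\nabla f_i(x_i^k)\,\delta_i,\qquad s^k=\sum_i\nabla f_i(x_i^k),\qquad \nu^k=\mu^k-\tilde\mu^k+\bar g^k.$$

Substituting $\mu^k=\tilde\mu^k+\nu^k-\bar g^k$ gives

$$\Delta U^k=s^k+N^k+\bar N^k+\Delta\bar g^k(i^k)/p_{i^k}.\tag{17}$$

Here $\bar N^k=\sum_u\nu^k(u)(c^k(u)-q(u))\theta(u^+)$ is a martingale difference, and $\|\bar N\|_K\le C\|\nu\|_K$.

*Step 2: tracking estimates.* By (3), $\nu^{k+1}=(\nu^k+\Delta\bar g^k)B^k$. The entries of $\nu^k$ sum to $s^k$. The zero-sum vector $\nu^k-s^k\delta_1B^{0:k}$ therefore evolves by multiplication with $B^k$, plus a zero-sum input of norm at most $C\|\Delta x^k\|$. Each input is independent of later outcomes. Lemma III.1 and Young's convolution inequality give

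$$\|\nu\|_K\le C\big(\gamma+\|s\|_K+\|\Delta x\|_K\big).\tag{18}$$

The same argument gives $\|\tilde\mu\|_K\le C$. Moreover, $y_i^k=\tilde y_i^k+c_i^k(\nu^k+\Delta\bar g^k)$, and the analogue of (13) for $z$ gives $\|z\|_K\le C\|y\|_K$. Thus

$$\Omega\triangleq1+\|\nu\|_K+\|z\|_K\le C\big(1+\|s\|_K+\|\Delta x\|_K\big).\tag{19}$$

*Step 3: corrected iterates.* Set

$$\hat x_i^k=x_i^k-\gamma z_i^k+\gamma a_i\big(\mathcal L(\tilde\mu^k+\nu^k)\big)_i,\qquad \bar x^k=\sum_i\psi_i\hat x_i^k.$$

Let $X=\|\hat x-\mathbf 1\bar x\|_K$ and $\Gamma=\|\nabla F(\bar x)\|_K$. Then

$$\|\hat x-x\|_K\le C\gamma\Omega,\qquad \|s-\nabla F(\bar x)\|_K\le C(X+\gamma\Omega).\tag{20}$$

Let $e_i^k$ be the sum in (S2) if $i=i^k$, and zero otherwise. We have $\Delta x_i^k=-\gamma c^k(i)z_i^k+\eta e_i^k$ and $\Delta z_i^k=a_iy_i^k-c^k(i)z_i^k$. Hence (16) gives the exact identity

$$\Delta\hat x_i^k=-\gamma a_i\pi_i\Delta U^k+\eta e_i^k+\gamma a_i(\mathcal L\Delta\bar g^k)_i.\tag{21}$$

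Put $\hat e_i^k=c^k(i)((W-I)\hat x^k)_i$. The difference $x_i-v_i$ is reset to $\eta e_i^k$ at each activation of $i$. So $\|x-v\|_K\le C\eta\|e\|_K$, by the argument used for (13). At an activation of $i$ we also have $k-D\le\tau_{ij}^k\le k$. It follows that

$$\|e-\hat e\|_K+\|\Delta x\|_K\le C\big(\gamma\Omega+\eta\|e\|_K\big).$$

Since $\|\hat e\|_K\le CX$, for small $\eta$ this implies

$$\|e-\hat e\|_K+\|\Delta x\|_K\le C(\gamma\Omega+\eta X).\tag{22}$$

Inserting (20) and (22) in (18) and (19), and absorbing the terms $C\gamma\Omega$, gives

$$\Omega\le C(1+\Gamma+X),\qquad \|s\|_K+\|\nu\|_K\le C(\gamma+\Gamma+X).$$

Let $\chi_i=a_i\pi_i$. By (17), equation (21) takes the form

$$\hat x^{k+1}=(I+\eta Q)\hat x^k-\gamma\chi(s^k+N^k)+\Xi^k+R^k.\tag{23}$$

Here $\Xi^k=\eta(\hat e^k-Q\hat x^k)-\gamma\chi\bar N^k$ is a martingale difference. The remainder $R^k$ collects $\eta(e^k-\hat e^k)$ and the two terms in $\gamma\Delta\bar g^k$. The preceding estimates give

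$$\|\Xi\|_K\le C(\eta X+\gamma^2+\gamma\Gamma),\qquad \|R\|_K\le C\big(\eta\gamma(1+\Gamma)+\eta^2X\big).\tag{24}$$

*Step 4: consensus.* The matrix $I+Q$ is stochastic and primitive. Expanding the powers of $I+\eta Q=(1-\eta)I+\eta(I+Q)$ binomially shows that $\|(I+\eta Q)^t-\mathbf 1\psi^T\|\le Ce^{-\eta t/C}$. We unroll (23), using orthogonality for the martingale terms and Young's inequality for the others. Since $\|\hat x^0\|\le C\gamma$,

$$X\le C\Big[\gamma+\eta^{-1/2}\big(\gamma+\|\Xi\|_K\big)+\eta^{-1}\big(\gamma\|s\|_K+\|R\|_K\big)\Big].$$

The coefficient of $X$ on the right is $O(\eta^{1/2})$. Absorbing it yields

$$X\le C(\eta+\eta^{1/2}\Gamma).\tag{25}$$

*Step 5: descent.* Multiply (23) by $\psi^T$ and use $\gamma\psi^T\chi=\beta$. By (20), (24) and (25),

$$\bar x^{k+1}=\bar x^k-\beta\big(\nabla F(\bar x^k)+N^k+\Xi_1^k+R_1^k\big),$$

where $\Xi_1^k$ is a martingale difference and

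$$\|\Xi_1\|_K\le C(\eta^{1/2}+\Gamma),\qquad \|R_1\|_K\le C(\eta+\eta^{1/2}\Gamma).$$

Sum the descent lemma over $k<K$. Lemma III.3 and $F(\bar x^0)\le F(0)+C\gamma$ give

$$\begin{aligned}\Gamma^2&\le\frac{F_0+C\gamma}{\beta K}+\Gamma\|R_1\|_K+\frac{L\beta}2\Big(\sqrt V+C(\eta^{1/2}+\Gamma)\Big)^2\\&\le\sqrt{\frac{2LF_0V}K}+C\big(K^{-2/3}+K^{-1/3}\Gamma+K^{-1/6}\Gamma^2\big).\end{aligned}$$

This first implies $\Gamma=O(K^{-1/4})$, and then that the remainder is $O(K^{-7/12})$. Finally, (20) and (25) give $\|\nabla F(x_i)\|_K\le\Gamma+O(K^{-1/3})$. Squaring proves the theorem. ∎

**Corollary III.2.** *In Theorem III.2, suppose that $p_i=1/m$, $\sigma_i=\sigma$ and $a_i\ge a$ for all $i$, and that each link has a constant delay. Then $V\le m^2\sigma^2/a$. For general rates and bounded random delays, replacing $A$ by $(1-\vartheta)I+\vartheta A$ makes $V\to\sum_i\sigma_i^2/p_i$ as $\vartheta\downarrow0$.*

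*Proof.* In the first case $\kappa=0$ in (14). In the second, $\bar a$ and all $1-a_i$ tend to zero. ∎

For comparison, centralized SGD with one sample per agent per step makes $K/m$ steps of variance $m\sigma^2$. Its standard analysis [16] has leading term $\sqrt{2LF_0m^2\sigma^2/K}$. In the first setting of the corollary, agents that keep half of their mass lose at most a factor $\sqrt2$ against this, on every strongly connected digraph. This is linear speedup in the number of agents.

## IV. Examples

The following examples are computed analytically. They have no delays and use independent additive scalar errors of variance $\sigma^2$, as arise from the losses $(x-\zeta)^2/2$. An activation of agent $i$ then maps $\tilde\mu$ to $\tilde\mu-(\tilde\mu(i)+\epsilon)\xi_i$.

**Sharpness.** Take a directed ring in which every agent keeps a fraction $a\in(0,1)$, and activate one uniformly chosen agent at a time. With $E=I-A$, the covariance $\Sigma$ of $\tilde\mu$ evolves by

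$$\Sigma\mapsto\Sigma+\frac1m\Big(E\operatorname{diag}(\Sigma_{ii}+\sigma^2)E^T-E\Sigma-\Sigma E^T\Big).$$

Since $EE^T=(1-a)(E+E^T)$, a fixed point is

$$\Sigma=(1-a)Y\Big(I-\frac{\mathbf 1\mathbf 1^T}m\Big),\qquad Y=\Sigma_{ii}+\sigma^2=\frac{\sigma^2}{a+(1-a)/m}.$$

By Lemma III.1, it is the limiting covariance. By (13), the ratio of the two sides of (2) tends to $a/(a+(1-a)/m)$. This tends to one as $m\to\infty$. So the constant in (2) cannot be improved for any value of the self-weight.

**Periodic schedules.** Take the ring $1\to2\to3\to1$ with $a=1/2$. Activate the agents in the order $3,2,1,3,2,1,\dots$, each for a block of $b\ge2$ consecutive iterations. This schedule satisfies the conditions of [1] with window $T=2b+1$ and $D=0$.

Put $\vartheta=2^{-b}$. Let $u_l$ be the entry of $\tilde\mu$ at the agent of block $l$ when that block starts. At the end of the block this entry is $\vartheta u_l-\epsilon'_l$. The $\epsilon'_l$ are independent and centered, with variance $\sigma^2\sum_{t=1}^b4^{-t}=(1-\vartheta^2)\sigma^2/3$.

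At that moment the other two entries are $u_{l+1}$ and $u_{l+2}$, because block $l+1$ sends nothing to the agent of block $l+2$. The three entries sum to zero, so

$$u_{l+2}+u_{l+1}+\vartheta u_l=\epsilon'_l.$$

This autoregression is stable, and its Yule–Walker equations give

$$\lim_{l\to\infty}\mathbb Eu_l^2=\frac{(1+\vartheta)^2\sigma^2}{3\vartheta(2+\vartheta)}\ge\frac{2^b\sigma^2}6.$$

At the second activation of a block, the active agent has $\tilde z=(u_l+\epsilon)/2$. Its limiting variance is at least $2^b\sigma^2/24$, which exceeds $m\sigma^2$ for $b\ge7$. Bounded windows and bounded delays therefore cannot replace Assumption II.1(2).

**Random routing.** The theorem permits random timing, but it needs fixed splitting weights. Activate three agents uniformly at random. Agents 2 and 3 each send a fraction $\vartheta\in(0,1/2]$ of their mass to agent 1. Agent 1 keeps one half.

If agent 1 sends one quarter to each of the others, Theorem III.1 bounds the total noise by $3\sigma^2$. Suppose instead that it sends the whole half to a neighbor chosen by a fair coin. The mean dynamics are unchanged. The difference $Z^k=\tilde\mu^k(2)-\tilde\mu^k(3)$ now satisfies

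$$\mathbb E[Z^{k+1}\mid\mathcal F^k]=(1-\vartheta/3)Z^k,\qquad \operatorname{Var}(Z^{k+1}\mid\mathcal F^k)\ge\sigma^2/12.$$

Hence $\liminf_k\mathbb E(Z^k)^2\ge\sigma^2/(8\vartheta)$. By (13),

$$\liminf_{k\to\infty}\mathbb E\big[(\tilde z_2^k)^2+(\tilde z_3^k)^2\big]\ge\frac{(1-\vartheta)^2\sigma^2}{16\vartheta}.$$

This is unbounded as $\vartheta\downarrow0$, although every self-weight is at least $1/2$.

## V. Conclusion

Under any schedule that is i.i.d. over time, the noise held by robust gradient trackers obeys a sharp bound that depends only on the sample variances and the self-weights. With damped consensus, the bound yields a non-convex rate whose leading term is independent of how the network mixes. The noise bound holds at every iteration. The rate is asymptotic: its stepsize and remainder depend on the network, and we have not determined the transient time or the leading constant for a fixed consensus matrix.
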